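# A converse to the Maurey–Jones–Barron theorem for plane waves on the cube and the ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small variation with respect to half-spaces is sufficient for a function to be approximated by few plane waves. We show that for Lebesgue measure on the cube and on the ball it is also necessary, up to a quasi-polynomial loss. Let $f$ be a function of $d$ variables with $|f|\le1$ and with mean value of $|\nabla f|$ at most $\Lambda$, where $\Lambda\ge1$. Suppose that $f$ is within $\varepsilon$ in $L_2$ of a sum of $n$ plane waves with arbitrary locally integrable profiles and unrestricted weights. Then, for $0<\delta\le1/2$, it is within $\varepsilon+\delta$ of a function whose variation is at most $\exp(\ln^C(4nd\Lambda/\delta))$, where $C$ is an absolute constant. The shape of the domain matters: on certain unions of small cubes, a function with values $\pm1$ computed by $d^2$ perceptrons cannot be approximated with variation below $e^{c\sqrt d}$.

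**Keywords:** plane waves, variation with respect to half-spaces, inverse theorems, neural networks, unrestricted weights, Remez-type inequality.

## 1 Introduction

The Maurey–Jones–Barron theorem [4] turns a bound on variation with respect to half-spaces [3] into a bound on the number of perceptrons needed for a given accuracy. Kainen, Kůrková and Vogt [16] estimated this variation by a Sobolev seminorm and obtained rates in $L_2(\Omega)$ for Lebesgue measure. They also showed that for odd $d$ the Gaussian has variation at most $2d$.

Such estimates do not say how many efficiently approximable functions they miss. A short sum of plane waves may have enormous terms which nearly cancel, and then its coefficients give no useful bound on variation.

The same difficulty affects lower bounds. Those of Daniely [10] and of Bortolotto, Ganacim and Oliveira [7] restrict the weights. Lower bounds without this restriction were proved for particular targets and measures in [12, 24, 22], and for the uniform measure on a cube in [11]. Vardi and Shamir [23] showed that large weights can be removed from ReLU networks, but their construction raises the depth from 2 to 9. Venturi, Jelassi, Ozuch and Bruna [24] suggest that Barron's Fourier condition is essentially necessary, and give separate sufficient conditions for approximability and for inapproximability on the sphere.

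In this paper we prove a converse on the cube and the ball. It applies to every bounded function with an integrable gradient, and the norm of the gradient enters only through its logarithm. For these functions, the number of plane waves needed and the variation needed determine each other up to a quasi-polynomial, given an additive slack in the error. Thus lower bounds on variation yield lower bounds on network size, for arbitrary weights and activation functions. We also show that no such converse holds for general domains.

The paper is organized as follows. Section 2 states the results. Section 3 replaces arbitrary profiles by polynomials and reduces the converse to a statement about correlations. Section 4 proves an inequality for entire functions, which is applied to the ball in Section 5 and to the cube in Section 6. Section 7 gives an application and the counterexample, and Section 8 lists open questions.

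## 2 Variation and the number of plane waves

For a bounded domain $\Omega\subset\mathbb R^d$, let $\mu$ be normalized Lebesgue measure on $\Omega$. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$. The letters $C,c$ denote positive absolute constants which may change from line to line.

Let $H_d$ be the set of characteristic functions of closed half-spaces, restricted to $\Omega$. The *variation* $\|h\|_{H_d}$ is the Minkowski functional of the closed convex hull of $H_d\cup-H_d$. Our upper bounds hold for closure in the supremum norm and our lower bound holds for closure in $L_2$, so either may be used.

Let $\mathcal R_n$ be the set of sums $\sum_{i=1}^n\varphi_i(e_i\cdot x)$ with $e_i\in S^{d-1}$ and locally integrable $\varphi_i:\mathbb R\to\mathbb R$. We use the Maurey–Jones–Barron theorem in the following form [4, 16].

**Theorem 2.1.** *For every $h$ and $n$, $\ \|h-\operatorname{span}_nH_d\|\le\|h\|_{H_d}/\sqrt n$.*

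Our main result is its converse.

**Theorem 2.2.** *Let $\Omega$ be $[-1,1]^d$ or the ball $\{|x|\le\sqrt d\}$. Let $f\in W^{1,1}(\Omega)$ satisfy $|f|\le1$ and $\int|\nabla f|\,d\mu\le\Lambda$, where $\Lambda\ge1$. For $n\ge1$ and $0<\delta\le1/2$, put $P=4nd\Lambda/\delta$. Then there is a function $h(x)=\operatorname{Re}\int e^{i\xi\cdot x}d\lambda(\xi)$ such that*
$$\|f-h\|\le\|f-\mathcal R_n\|+\delta,$$
*and both $\|h\|_{H_d}$ and $\int(1+|\xi|)\,d|\lambda|$ are at most $\exp((\ln P)^C)$.*

Let $n(f,\varepsilon)$ be the least $n$ with $\|f-\mathcal R_n\|\le\varepsilon$. Let $v(f,\varepsilon)$ be the infimum of $\|h\|_{H_d}$ over $\|f-h\|\le\varepsilon$. The two theorems give the following comparison.

**Corollary 2.3.** *Under the assumptions of Theorem 2.2,*
$$n(f,\varepsilon+\delta)\le1+\frac{v(f,\varepsilon)^2}{\delta^2},\qquad v(f,\varepsilon+\delta)\le\exp\Big(\ln^C\frac{4d\Lambda\, n(f,\varepsilon)}{\delta}\Big).$$

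Some assumption on the domain is necessary.

**Theorem 2.4.** *For infinitely many $d$ there are a finite union of cubes $\Omega\subset[-1,2]^d$ and a $3$-Lipschitz function $f:\Omega\to\{-1,1\}$ such that $f\in\operatorname{span}_{d^2}H_d$ and $v(f,1/2)\ge e^{c\sqrt d}$.*

## 3 Reduction to polynomial plane waves

We keep the notation of Theorem 2.2. Both domains are convex, contain the unit ball, and lie in the ball of radius $\sqrt d$. Put $r=P^{-C_0}$, with $C_0$ a large absolute constant, and $\Omega'=(1-r/2)\Omega$.

**Lemma 3.1.** *If $|y|\le r/2$ and $\|(f-h)1_{\Omega'}\|\le3$, then*
$$\|f-h((1-r)\,\cdot+y)\|\le\|(f-h)1_{\Omega'}\|+\delta .$$

**Proof.** The map $x\mapsto(1-r)x+y$ sends $\Omega$ into $\Omega'$. Composing with it multiplies norms by at most $(1-r)^{-d/2}\le1+\delta/6$. Integration of $\nabla f$ along segments bounds the $L_1$-norm of $f((1-r)\cdot+y)-f$ by $Cr\sqrt d\,\Lambda$. As $|f|\le1$, its $L_2$-norm is at most $\delta/2$. ∎

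Put $s=r/(8d)$. Fix a probability density $\kappa$ supported in $[-s,s]$ with $|\kappa^{(j)}|\le(C/s)^{j+1}(j!)^2$, for instance a rescaling of $e^{-1/(1-t^2)}$. Define
$$\mathcal Sh(x)=\int h((1-r)x+y)\,\kappa(y_1)\cdots\kappa(y_d)\,dy.$$

On the ball, the next proposition is related to the orthogonal expansions in [21]. The proof below does not use them and covers the cube as well.

**Proposition 3.2.** *If $F\in\mathcal R_n$ and $\|f-F\|\le1$, then there is a sum $F_1$ of $n$ polynomial plane waves of degree at most $P^C$ with $\|f-F_1\|\le\|f-F\|+2\delta$.*

**Proof.** With positive probability a random unit vector $v$ satisfies $|e_i\cdot v|\ge P^{-C}$ for all $i$. Fix such a $v$ and put $a_i=e_i/(e_i\cdot v)$. Then $G=\mathcal SF$ has the form $\sum_i\phi_i(a_i\cdot x)$ with smooth $\phi_i$. Its derivatives of order $n$ are bounded by $\exp(P^C)$ on $(1+r/2)\Omega$. By Lemma 3.1, the function
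$$G_1(x)=\int G(x-tv)\kappa(t)\,dt=\sum_i(\phi_i*\kappa)(a_i\cdot x)$$
satisfies $\|f-G_1\|\le\|f-F\|+\delta$.

We cannot bound the individual profiles, but we can bound smooth combinations of them. For a smooth function $\Theta$ on $\mathbb R^d$, the Kergin polynomial
$$\sum_{l=0}^{n-1}\int_{\Delta_l}D^l\Theta(t_0a_1+\dots+t_la_{l+1})[a-a_1,\dots,a-a_l]\,dt,$$
where $\Delta_l$ is the standard simplex, agrees with $\Theta(a)$ at $a_1,\dots,a_n$ [18]. For $|\alpha|<n$,
$$\sum_ia_i^\alpha\phi_i^{(n)}(a_i\cdot x)=\partial^\alpha\partial_v^{\,n-|\alpha|}G(x).$$
Hence, for $x\in(1+r/2)\Omega$,
$$\Big|\sum_i\Theta(a_i)\phi_i^{(n)}(a_i\cdot x)\Big|\le\exp(P^C)\,\|\Theta\|_{C^{n-1}(\operatorname{conv}\{a_i\})}.\tag{3.1}$$

Choose at most $P^C$ points $p_j\in\Omega$ such that, for each $i$, the numbers $a_i\cdot p_j$ form an $s$-net of the interval $a_i\cdot\Omega$. Let $\theta$ equal 1 on $[-2s,2s]$, vanish outside $[-3s,3s]$, and obey the same derivative bounds as $\kappa$. Put
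$$\chi_j(a,b)=\theta(b-a\cdot p_j)\prod_{l<j}\big(1-\theta(b-a\cdot p_l)\big),\qquad\chi=\sum_j\chi_j.$$
Then $\chi(a_i,b)=1$ whenever $b$ is within $s$ of $a_i\cdot\Omega$. For smooth $k$, define
$$G_k(x)=\sum_i\int\chi(a_i,b)\,k(a_i\cdot x-b)\,\phi_i^{(n)}(b)\,db.$$
In the term containing $\chi_j$, substitute $b=a_i\cdot(p_j+tv)$ with $|t|\le3s$. Apply (3.1) at $p_j+tv$ to $\Theta(a)=\chi_j(a,a\cdot p_j+t)\,k(a\cdot(x-p_j)-t)$. For an interval $I$ of length $P^C$ this gives
$$\sup_\Omega|G_k|\le\exp(P^C)\|k\|_{C^{n-1}(I)}.\tag{3.2}$$

Take $k$ with $k^{(n)}=\kappa$. The $i$-th profiles of $G_k$ and $G_1$ have the same $n$-th derivative on $a_i\cdot\Omega$. So on $\Omega$ the difference $G_1-G_k$ is a sum of polynomials in $a_i\cdot x$ of degree below $n$.

By Jackson's theorem, $\kappa$ is approximated on $I$ by a polynomial of degree $D\ge2j$ within $(C/s)(C|I|j^2/(sD))^j$. With $j$ and $D$ suitable powers of $P$, and after $n$ integrations, we obtain a polynomial $\tilde k$ for which (3.2) gives $|G_k-G_{\tilde k}|\le\delta$ on $\Omega$. Take $F_1=(G_1-G_k)+G_{\tilde k}$. ∎

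The translates of $F_1$ span a space of dimension at most $P^C$. This is the only property of $F_1$ that we shall use. For $J\subset\{1,\dots,d\}$, write $x_J=(x_j)_{j\in J}$.

**Theorem 3.3.** *Let $\Omega$ be the cube or the ball, and let $|f|\le1$. Let $F$ belong to a translation-invariant space $V$ of real polynomials of dimension $N$. Let $\ell$ exceed a suitable absolute constant and satisfy $N,d,1/\delta,1/r\le e^\ell$. Suppose that $g$ is real, vanishes outside $\Omega'$, and satisfies*
$$\|g\|=1,\qquad\langle f,g\rangle\ge\|f-F\|+\delta.$$
*Then there are $J$ with $|J|\le\ell^C$, $\xi\in\mathbb R^d$, and $u\in L_1\cap L_2(\mathbb R^J)$ with $\int|u|\le1$, such that*
$$\Big|\int g(x)\,u(x_J)\,e^{i\xi\cdot x}d\mu\Big|\ge e^{-\ell^C}.$$

This theorem is proved in Sections 5 and 6.

**Proof of Theorem 2.2.** Choose $F\in\mathcal R_n$ with $\|f-F\|\le\min(1,\|f-\mathcal R_n\|+\delta)$. Take $F_1$ from Proposition 3.2 and put $\ell=C\ln P$. Let $\mathcal D$ consist of the functions $\operatorname{Re}(u(x_J)e^{i\xi\cdot x})$ allowed in Theorem 3.3, and let $M=e^{\ell^C}$ with the constant of that theorem.

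Consider the distance in $L_2(\Omega',\mu)$ from $f$ to $M\operatorname{conv}\mathcal D$. If it exceeded $\|f-F_1\|+\delta$, separation would give a unit vector $g$ with
$$\langle f,g\rangle-M\sup_{\phi\in\mathcal D}\langle\phi,g\rangle>\|f-F_1\|+\delta.$$
The supremum would then be less than $1/M$, contrary to Theorem 3.3. So some $h_0\in M\operatorname{conv}\mathcal D$ is within $\|f-F_1\|+2\delta$ of $f$ on $\Omega'$. By Lemma 3.1, $h=\mathcal Sh_0$ satisfies $\|f-h\|\le\|f-\mathcal R_n\|+6\delta$.

We have $|\hat u|\le1$ and $|\hat\kappa(t)|\le\min(1,C|st|^{-3})$. Thus $\mathcal S$ maps each member of $\mathcal D$ to a Fourier integral with $\int(1+|\xi|)\,d|\lambda|\le P^{C(|J|+1)}$. On $\Omega$, the function $\cos(\xi\cdot x+b)$ has variation at most $1+2\sqrt d\,|\xi|$. Both bounds follow after replacing $\delta$ by $\delta/6$. ∎

## 4 A convexity inequality for entire functions

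For an entire function $h$ on $\mathbb C^d$, put
$$\|h\|_{(p)}^p=\Big(\frac p{2\pi}\Big)^d\int|h(z)|^pe^{-p|z|^2/2}dz,\qquad\|h\|_{(\infty)}=\sup_z|h(z)|e^{-|z|^2/2}.$$
Carlen [9] showed that these norms decrease with $p$. We need to know that they cannot decrease too quickly. Our proof uses a stochastic control formula, a method for functional inequalities described in [17].

**Proposition 4.1.** *If $h\ne0$ and $\|h\|_{(1)},\|h\|_{(\infty)}<\infty$, then $\ln\|h\|_{(p)}$ is a convex function of $\ln p$ for $p\ge1$.*

**Proof.** Let $B$ be standard Brownian motion in $\mathbb R^{2d}=\mathbb C^d$, and let $u=\max(\ln|h|,-K)$. For $\sigma>0$, the Boué–Dupuis formula [8] states that
$$A(\sigma):=\sigma^2\ln\mathbb E\,e^{u(\sigma B_1)/\sigma^2}=\sup_b\ \mathbb E\Big[u\Big(\sigma B_1+\int_0^1b_t\,dt\Big)-\frac12\int_0^1|b_t|^2dt\Big].$$
The supremum is over progressively measurable $b$ with $\mathbb E\int|b|^2<\infty$. The formula passes from bounded functions to $u$ by monotone convergence.

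Fix $b$ and let $\sigma$ be complex. The expectation on the right is continuous and subharmonic in $\sigma$, because $u$ is plurisubharmonic and grows at most quadratically. It is at most $A(|\sigma|)$, because $e^{i\theta}B$ is a Brownian motion with the same filtration.

Apply the three circles theorem to this expectation, and then take the supremum over $b$. It follows that $A$ is convex in $\ln\sigma$. Finally, $A(p^{-1/2})\to\ln\|h\|_{(p)}$ as $K\to\infty$. ∎

Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$, and let $a,b$ be independent with law $\gamma$. For real $g\in L_2(\gamma)$, let $T_g$ be the operator on $L_2(\gamma)$ with kernel $g((a+b)/\sqrt2)$. Its Hilbert–Schmidt norm is $\|g\|_\gamma$. These operators are real versions of the Hankel forms of [15]. Put
$$Ug(a)=\mathbb E_b\,g\Big(\frac{a+b}{\sqrt2}\Big),\qquad[g]_v=\big\|U(g\,e^{iv\cdot x})\big\|_{L_1(\gamma)}.$$
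Recall that $U$ multiplies the orthonormal Hermite polynomial $h_\alpha$ by $2^{-|\alpha|/2}$.

**Proposition 4.2.** *Let $g,\psi$ be real, with $\|g\|_\gamma\le1$, $|\psi|\le1$ and $\|T_g\psi\|_\gamma\ge e^{-L}$, where $L\ge1$. Then for some $v\in\mathbb R^d$, both $|\mathbb E\,\psi(a)e^{iv\cdot a}|$ and $[g]_{\sqrt2v}$ are at least $(d+2)^{-27L}$.*

**Proof.** Write $M_\phi(z)=\mathbb E\,\phi(a)e^{z\cdot a}$. The Bargmann transform $\mathcal B\phi(z)=e^{-z\cdot z/2}M_\phi(z)$ satisfies $\|\mathcal B\phi\|_{(2)}=\|\phi\|_\gamma$ [2]. Let $t=T_g\psi/\|T_g\psi\|_\gamma$ and
$$h(z)=\mathcal B\psi(z/\sqrt2)\,\mathcal Bt(z/\sqrt2).$$
Then $h$ is the transform of the conditional expectation of $\psi(a)t(b)$ given $(a+b)/\sqrt2$. Pairing that function with $g$ gives $\|h\|_{(2)}\ge e^{-L}$. The Cauchy–Schwarz inequality gives $\|h\|_{(1)}\le1$ and $\|h\|_{(\infty)}\le1$.

By Proposition 4.1, $\|h\|_{(p)}\ge e^{-L\log_2p}$ for $p\ge2$. Also $\|h\|_{(p)}^p\le p^d\|h\|_{(\infty)}^{p-1}$. Taking $p=d+2$, we get $\|h\|_{(\infty)}\ge(d+2)^{-4L}$.

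Now $\|h\|_{(\infty)}$ is the supremum over real $u,v$ of
$$q=e^{-2|u|^2}\,|(M_\psi M_t)(u+iv)|.$$
We have $|M_\psi(u+iv)|\le e^{|u|^2/2}$ and $|M_t(u+iv)|\le e^{|u|^2}$, so $q\le e^{-|u|^2/2}$. Let $m=\sup_v|(M_\psi M_t)(iv)|$. The three lines theorem for $(M_\psi M_t)(\zeta u+iv)$ on $0\le\operatorname{Re}\zeta\le2$ gives $q\le m^{1/2}e^{|u|^2}$. Hence $q^6\le m$.

So for some $v$, both $|M_\psi(iv)|$ and $|M_t(iv)|$ are at least $(d+2)^{-25L}$. Since $v\cdot b=\sqrt2v\cdot(a+b)/\sqrt2-v\cdot a$, we have $|M_t(iv)|\le e^L[g]_{\sqrt2v}$. ∎

## 5 Correlation with a plane wave on the ball

Let $\Omega$ be the ball. If $d\le\ell^{40}$, Theorem 3.3 holds with $J=\{1,\dots,d\}$ and $u$ a multiple of $g$. So assume $d>\ell^{40}$.

Put $t(x)=|x|^2-d+1/2$. By Stirling's formula, $d\mu/d\gamma\le C\sqrt d$ on $\Omega$, and $d\gamma/d\mu\le1$ on the shell $|t|\le1/2$. The hypotheses imply $\|F\|\le2$, so $F$ is controlled on this shell. But the shell has Gaussian measure only about $d^{-1/2}$. The following Remez-type inequality extends the control, with a bound which does not involve the degree of $F$.

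**Proposition 5.1.** *Under these assumptions, $\gamma\{|F|>e^{\ell^5}\}\le e^{-9\ell}$.*

**Proof.** Let $k\le2\ell$ be the least integer with $2^k>N$. For $u=(u_1,\dots,u_k)\in(\mathbb R^d)^k$, write $u_S=\sum_{j\in S}u_j$. Given $\sigma>0$, let $\mathcal G$ be the set of $u$ such that
$$|F(x)|\le\sum_{S\ne\emptyset}|F(x+\sigma u_S)|\quad\text{for all }x.$$

We claim that $\gamma^{\otimes k}(\mathcal G)\ge2^{-k}$. The $2^k$ evaluations at the points $\sigma u_S$ are linearly dependent on $V$; a similar count underlies rank concentration [1]. By translation invariance, $\sum_Sc_SF(x+\sigma u_S)=0$ for all $x$, with $c\ne0$. If $|c_{S_0}|$ is maximal, changing the signs of $u_j$ for $j\in S_0$ gives a member of $\mathcal G$. So the $2^k$ reflections of $\mathcal G$ cover the space, which proves the claim.

Put $L=\ell^4$ and $\epsilon(\tau,M)=\gamma\{|t|\le\tau,\ |F|>M\}$. By Chebyshev's inequality, $\epsilon(1/2,2e^{L/2})\le e^{-L}$. We show that for $1/2\le\tau\le C\sqrt{d\ell}$, $b=\tau/(3k)$ and $0\le\lambda\le L$,
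$$\epsilon(\tau,M)\le e^{-\lambda}\quad\Longrightarrow\quad\epsilon(\tau+b,2^kM)\le e^{-\lambda+C\ell}.\tag{5.1}$$

Fix a sign and let $A=\{\tau<\pm t\le\tau+b,\ |F|>2^kM\}$. Let $u_0,\dots,u_k$ be independent with law $\gamma$, and put
$$\sigma=\frac b{\ell^{10}\sqrt d},\qquad\alpha=\frac\sigma2\pm\frac b{\sigma d},\qquad x=\sqrt{1-k\alpha^2}\,u_0-\alpha\sum_{j=1}^ku_j.$$
Then $x$ has law $\gamma$. Its correlation with $k^{-1/2}\sum_{j\ge1}u_j$ has modulus $\rho=|\alpha|\sqrt k\le1/L$.

Borell's reverse hypercontractive inequality [6] says that $\mathbb E\,\phi(x)\phi'(x')\ge\|\phi\|_{1-\rho}\|\phi'\|_{1-\rho}$ for nonnegative functions of standard Gaussian vectors with correlation $\pm\rho$. Apply it to $1_A$ and to the conditional probability of $\mathcal G$ given $\sum_{j\ge1}u_j$. This gives
$$\mathbb P(x\in A,\ u\in\mathcal G)\ge\big(2^{-k}\gamma(A)\big)^{1/(1-\rho)}.\tag{5.2}$$

The point $x_S=x+\sigma u_S$ is a centered Gaussian vector with covariance $(1\mp2b|S|/d)I$. On $\{|t|\le\tau\}$ its density relative to $\gamma$ is at most $e^{C\tau^2/d}\le e^{C\ell}$.

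By Bernstein's inequality, outside an event of probability $Ck^2e^{-L}$, all products $x\cdot u_j$ and $u_j\cdot u_l$ are within $C\sqrt{dL}$ of their means. In that case $t(x_S)-t(x)$ is within $C\sigma k\sqrt{dL}\le b$ of $\mp2b|S|$. If also $x\in A$, then $|t(x_S)|\le\tau$ for every $S\neq\emptyset$. If moreover $u\in\mathcal G$, one of these points has $|F(x_S)|>M$.

Thus the left side of (5.2) is at most $2^ke^{C\ell-\lambda}+Ck^2e^{-L}$. Since $\rho\lambda\le1$, this proves (5.1).

After at most $C\ell^2$ applications of (5.1), we reach a value $\tau\le C\sqrt{d\ell}$ with $\gamma\{|t|>\tau\}\le e^{-10\ell}$. At that point $\lambda\ge L-C\ell^3\ge10\ell$ and $M\le e^{\ell^5}$. ∎

**Proof of Theorem 3.3 for the ball.** The kernel $H(a,b)=F((a+b)/\sqrt2)$ has rank at most $N$. We first bound it on a large product set.

Take $m=\lceil e^{4\ell}\rceil$ independent Gaussian points $a_i$. Let $A$ be the set of $a$ such that evaluation on $V$ at $a/\sqrt2$ is a combination of the evaluations at $a_i/\sqrt2$, with absolute coefficient sum at most $N$. Among any $m+1$ functionals on $V$, a basis of maximal volume for their span expresses the others with coefficients bounded by 1. By exchangeability, $\mathbb E\gamma(A^c)\le N/m$.

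Define $A'$ in the same way from an independent sample $b_j$. By Proposition 5.1 and Markov's inequality, the samples can be chosen so that all $|H(a_i,b_j)|\le e^{\ell^5}$ and both complements have measure at most $4N/m$. Then $K=H1_{A\times A'}$ has rank at most $N$, and $|K|\le N^2e^{\ell^5}$.

Let $\tilde g=g\,d\mu/d\gamma$, so that $\|\tilde g\|_\gamma\le Cd^{1/4}$. Let $\omega(x)$ be the conditional probability of $A\times A'$ given $(a+b)/\sqrt2=x$. Then
$$\langle T_{\tilde g},K\rangle_{HS}=\int gF\omega\,d\mu\ge\langle f,g\rangle-\|1-\omega\|-\|f-F\|\ge\delta/2,$$
because $\|1-\omega\|^2\le C\sqrt d\,N/m$.

Write $K=\sum_{i\le N}K\phi_i\otimes\phi_i$ with orthonormal $\phi_i$. Each $K\phi_i$ is bounded by $N^2e^{\ell^5}$. Hence some $\psi$ with $|\psi|\le1$ has $\|T_{\tilde g}\psi\|_\gamma\ge e^{-\ell^C}$. By Proposition 4.2, for some $\xi$,
$$\sum_\alpha2^{-|\alpha|}\Big|\int g\,h_\alpha\,e^{i\xi\cdot x}d\mu\Big|^2\ge[\tilde g]_\xi^2\ge e^{-\ell^C}.$$
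By Parseval's identity, the terms with $|\alpha|>\ell^{C'}$ contribute at most half of this lower bound when $C'$ is large. There are at most $(d+1)^{\ell^{C'}}$ other terms, so one of the corresponding integrals has modulus at least $e^{-\ell^C}$.

Let $J$ be the support of that $\alpha$. The restriction of $h_\alpha$ to $[-\sqrt d,\sqrt d]^J$ has $L_1$-norm at most $e^{\ell^C}$, and its normalization is the required $u$. ∎

## 6 Correlation with a plane wave on the cube

On the cube, $F$ can be huge just beyond a face, so we must stay inside. We write $\mu$, away from the faces, as a mixture of Gaussian measures whose widths shrink near the faces. Proposition 4.2 supplies a frequency for many members of the mixture, and we then make these frequencies agree. That step follows the pattern of direct product testing [14] and its use in inverse theorems [5].

Throughout this section, products of vectors such as $\sigma z$ are coordinatewise, and $f,g$ are extended by zero.

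### 6.1 The mixture

Let $q=\lceil2\ell\rceil$, and let $R$ be an even integer in $[\ell^2,2\ell^2]$. For $0\le l\le q$ put
$$I_l=\{y:\ 2^{-l-1}<1-|y|\le2^{-l}\},\qquad I=\bigcup_lI_l.$$
Define a measure $m$ on pairs $(y,\sigma)$ as the sum of two parts.

- On each $I_l$, take $dy/(4(q+1))$, with $\sigma=2^{-l}/R$. For standard Gaussian $z$, these pairs give $y+\sigma z$ a total density $p\le1/4$.
- On $I$, take $(1/2-p(y))\,dy$, with $\sigma=0$.

The resulting distribution $\nu$ of $y+\sigma z$ has density $1/2$ on $I$ and at most $1/4$ elsewhere. Its mass $Z$ satisfies $1-2^{-q-1}\le Z\le1+e^{-R^2/8}$, so $Z^d\in[1/2,2]$. Thus $\nu^{\otimes d}=\mu$ on $\Omega'$, and $\nu^{\otimes d}\le\mu$ on $\Omega$.

**Lemma 6.1.** *For $G\in L_2(\nu)$, let $\mathcal E=\int\operatorname{Var}_zG(y+\sigma z)\,dm$. Then $\inf_\beta\int|G-\beta|^2d\nu\le\ell^C\mathcal E$.*

**Proof.** Divide $I_l$ into cells of length $2^{-l}/R$. There are $R(q+1)$ cells in all. Let $G_Q$ be the Lebesgue mean of $G$ on a cell $Q$. For the pairs with $\sigma>0$, put $\bar G(y)=\mathbb E_zG(y+\sigma z)$.

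If $y\in Q$, the density of $y+\sigma z$ is at least $c/|Q|$ on $Q$ and on each neighboring cell $Q'$. Therefore each of
$$\int_Q|G-G_Q|^2,\qquad\int_Q|\bar G-G_Q|^2,\qquad|Q|\,|G_Q-G_{Q'}|^2$$
is at most $Cq\mathcal E$. Cell lengths do not decrease on the way from $Q$ to a central cell $Q_0$, so $|Q||G_Q-G_{Q_0}|^2\le\ell^C\mathcal E$. Take $\beta=G_{Q_0}$ and sum over the cells in the inequality
$$\int|G-\beta|^2d\nu\le\mathcal E+\int_I|\bar G-\beta|^2+\int_I|G-\beta|^2.\qquad∎$$

Let $Y=(y,\sigma)$ have law $(m/Z)^{\otimes d}$. Put $g_Y(z)=g(y+\sigma z)$, and define $f_Y$ similarly. A *width vector* is a possible value of $\sigma$. For such a vector $w$, put
$$D_w(\xi,\xi')=\sum_j\min\big(1,\,w_j^2(\xi_j-\xi_j')^2\big).$$
The square root of $D_w$ satisfies the triangle inequality.

### 6.2 Local frequencies

**Proposition 6.2.** *Let $L=C\ell^2$. There are an event $E$ of probability at least $e^{-L}$, vectors $\xi_Y$ for $Y\in E$, and sets $\Gamma_w\subset\mathbb R^d$ of at most $e^L$ points, such that for $Y\in E$:*

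1. *$[g_Y]_{\sigma\xi_Y}\ge e^{-L}$;*
2. *for every width vector $w\le\sigma$, some $\lambda(Y,w)\in\Gamma_w$ has $D_w(\xi_Y,\lambda(Y,w))\le L$.*

**Proof.** For fixed $Y$, we work in the Gaussian space of the coordinates with $\sigma_j>0$. Let $B=\{|z|_\infty\le R/4\}$. Let $\Pi$ be the orthogonal projection onto
$$V_\sigma=\{1_B(z)\,\Phi(\sigma z/\sqrt2):\ \Phi\in V\}.$$
For $a,b\in B$, the point $y+\sigma(a+b)/\sqrt2$ lies in $\Omega$. Let $K_Y(a,b)$ be the value of $F$ there, and let $K_Y=0$ outside $B\times B$. Then $K_Y=K_Y\Pi$, and
$$\int\|T_{f_Y}-K_Y\|_{HS}^2\,dm^{\otimes d}\le\|f-F\|^2+8de^{-R^2/32}.$$
With respect to $m^{\otimes d}$, the integral of $\|g_Y\|_\gamma^2$ is 1, and that of $\langle T_{g_Y},T_{f_Y}\rangle_{HS}$ is $\langle f,g\rangle$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\,\langle T_{g_Y},T_{f_Y}\Pi\rangle_{HS}\ge\delta/4.$$
The integrand is at most $\|g_Y\|_\gamma$. So on an event $E$ of probability at least $\delta^2/512$, it is at least $\delta/8$, while $\|g_Y\|_\gamma\le32/\delta$.

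For $Y\in E$, some member $\phi$ of an orthonormal basis of $V_\sigma$ has $\langle T_{g_Y}\phi,T_{f_Y}\phi\rangle_\gamma\ge\delta/(8N)$. The function $\psi=T_{f_Y}\phi$ is bounded by 1, and $\|T_{g_Y}\psi\|_\gamma\ge\delta/(8N)$. Conditioning on $(a+b)/\sqrt2$ shows that $|\mathbb E\,\psi(a)e^{iv\cdot a}|\le[\phi]_v$.

Proposition 4.2, applied to $\delta g_Y/32$, now gives $\xi=\xi_Y$ with
$$[g_Y]_{\sigma\xi}\ge\eta,\qquad[\phi]_{\sigma\xi/\sqrt2}\ge\eta,\qquad\eta=e^{-C\ell^2}.$$
We set $\xi_j=0$ where $\sigma_j=0$. By continuity, $\xi_Y$ can be chosen measurably from a countable set. This proves (1).

Fix $w\le\sigma$. In the definition of $[\phi]$, write $\sigma b=wb'+\sqrt{\sigma^2-w^2}\,b''$ with independent standard Gaussian vectors $b',b''\in\mathbb R^d$. Move the expectation over $b''$ outside the absolute value. Restricting $a,b',b''$ to the box $B'=\{|z|_\infty\le R/16\}$ changes the result by at most $(6de^{-R^2/512})^{1/2}\le\eta/2$.

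After this restriction, $(a+b)/\sqrt2\in B$. As a function of $b'$, the restricted $\phi$ then belongs to
$$W_w=\{1_{B'}(b')\,\Phi(wb'/2):\ \Phi\in V\},$$
and its mean norm is at most 1. Hence the projection of $e^{iw\xi\cdot b'/2}$ on the complex span of $W_w$ has norm at least $\eta/2$. The space $W_w$ does not depend on $Y$.

Suppose that $k$ vectors $\xi$ have this projection property and satisfy $|w(\xi-\xi')|^2>L$ in pairs. The Gram matrix of the corresponding exponentials has norm at most $1+ke^{-L/8}$. Hence $k\eta^2/4\le N(1+ke^{-L/8})$. If $L\ge8\ln(8N/\eta^2)$, this forces $k\le8N/\eta^2$. Let $\Gamma_w$ be a maximal such family. ∎

### 6.3 Agreement of the frequencies

We use two facts about product measures. First, let $b_j\in[0,1]$, and let $A_j$ be independent events of probability at least $\theta$. The exponential Markov inequality gives
$$\mathbb P\Big(\sum b_j1_{A_j}\le t\Big)\le\exp\Big(t-\frac\theta2\sum b_j\Big).\tag{6.1}$$

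The second fact is a form of reverse hypercontractivity; see [19]. We include a proof.

**Lemma 6.3.** *Let $(X_j,X_j')$ be independent pairs of bits. Suppose that each pair has equal marginals and takes each of its four values with probability at least $\theta$. If $0\le A\le1$, then $\mathbb E\,A(X)A(X')\ge(\mathbb EA(X))^{10/\theta^3}$.*

**Proof.** Let $\tau$ be the law of one pair, with marginal $\tau_0$. Let $p,p'$ be laws of a bit, and let $\Delta$ be the sum of their total variation distances from $\tau_0$. Couple them by $\tau+p\otimes p'-\tau_0\otimes\tau_0$ if $\Delta\le\theta$, and by $p\otimes p'$ otherwise. The entropy of this coupling relative to $\tau$ is at most $4\Delta^2/\theta^3$. By Pinsker's inequality, $\Delta^2$ is at most the sum of the entropies of $p$ and $p'$ relative to $\tau_0$.

Let $\alpha=\mathbb EA(X)>0$. The law of $X$ tilted by $A/\alpha$ has relative entropy at most $\ln(1/\alpha)$, and under it $\ln A$ has mean at least $\ln\alpha$. Couple two copies of it coordinate by coordinate, as above. By the chain rule, the coupling has relative entropy at most $8\theta^{-3}\ln(1/\alpha)$. Jensen's inequality gives $\ln\mathbb EA(X)A(X')\ge(2+8\theta^{-3})\ln\alpha$. ∎

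**Proposition 6.4.** *There is a single $\xi\in\mathbb R^d$ with $\mathbb P\big(Y\in E,\ D_\sigma(\xi_Y,\xi)\le\ell^C\big)\ge e^{-\ell^C}$.*

**Proof.** Let $S=\{j:\sigma_j=1/R\}$ be the set of coordinates of greatest width. Each $j$ belongs to $S$ independently, with probability $p_0\in[c/\ell,1/2]$. For a set $T$, write $D_T$ and $\lambda(Y,T)$ for the quantities associated with the width vector $1_T/R$.

*Step 1: the coordinates in $S$.* Let $Y,Y'$ be independent. Form $T$ by keeping each element of $S\cap S'$ with probability $1/2$. Given $T$, the pairs $(1_S(j),1_{S'}(j))$ with $j\notin T$ satisfy the hypothesis of Lemma 6.3 with $\theta=p_0^2/2$.

For each $T$, choose the list point $\lambda$ which maximizes $\mathbb P(Y\in E,\ \lambda(Y,T)=\lambda\mid T)$. This maximum has mean at least $e^{-2L}$. Apply Lemma 6.3 to the conditional probability of the same event given $S$, and then use Jensen's inequality in $T$. We find that with probability at least $e^{-\ell^C}$,
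$$Y,Y'\in E\quad\text{and}\quad D_T(\xi_Y,\xi_{Y'})\le4L.$$

Now apply (6.1) conditionally on $Y,Y'$. The part of this event on which $D_{S\cap S'}(\xi_Y,\xi_{Y'})>\ell^{C'}$ has probability at most $\exp(4L-\ell^{C'}/4)$. For large $C'$ this is less than half of the whole. Say that $Y,Y'$ *agree* if both lie in $E$ and $D_{S\cap S'}(\xi_Y,\xi_{Y'})\le\ell^{C'}$. Thus independent samples agree with probability at least $e^{-\ell^C}$.

Take independent $Y,Y^1,\dots,Y^k$, with $k=\lceil p_0^{-1}\ln(2d)\rceil$. By Jensen's inequality, $Y$ agrees with all the $Y^i$ with probability at least $e^{-\ell^C}$. The probability that at least $t$ coordinates lie outside $\bigcup_iS^i$ is at most $(d(1-p_0)^k)^t\le2^{-t}$. So we can fix $Y^1,\dots,Y^k$ which leave at most $\ell^C$ coordinates uncovered, and with all of which $Y$ agrees on an event $E_1$ of probability at least $e^{-\ell^C}$.

Take $\xi_j$ from the first $\xi_{Y^i}$ with $j\in S^i$, and put $\xi_j=0$ if there is none. Then $D_S(\xi_Y,\xi)\le\ell^C$ on $E_1$.

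*Step 2: the other coordinates.* Given $Y$, define $w\le\sigma$ as follows. For $j\notin S$, put $w_j=\sigma_j$. For $j\in S$, draw $w_j$ independently from the unconditional law of $\sigma_j$. Let $Y'$ be a conditionally independent copy of $Y$ given $w$.

By the Cauchy–Schwarz inequality, with probability at least $e^{-L}\mathbb P(E_1)^2$ we have $Y,Y'\in E_1$ and $\lambda(Y,w)=\lambda(Y',w)$. In that case
$$\sum_{j\in S'\setminus S}\min\big(1,\sigma_j^2(\xi_{Y,j}-\xi_j)^2\big)\le2D_w(\xi_Y,\xi_{Y'})+2D_{S'}(\xi_{Y'},\xi)\le\ell^C.$$
Given $Y$, the events $j\in S'$ for $j\notin S$ are independent, and each has probability $p_0/(1+p_0)$. Using (6.1) as in Step 1, we extend the sum to all $j\notin S$ at the cost of a larger $C$. ∎

**Proof of Theorem 3.3 for the cube.** On one-dimensional Gaussian space, let $\mathcal N_\rho$ fix the constants and multiply functions of mean zero by $\rho$. We use the same symbol for its tensor powers. Put $\rho=2^{-1/2}$ and $\rho'=0.9$. The Hermite expansion shows that $\|U\phi\|_\gamma\le\|\mathcal N_\rho\phi\|_\gamma$.

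In one dimension, split $\mathcal N_\rho\,e^{i\Delta z}\mathcal N_{\rho'}^{-1}$ into blocks according to the constants and their orthogonal complement. The diagonal blocks have norms at most $1$ and $\rho/\rho'<1$. The other two have norm at most $C\min(1,|\Delta|)$. So the operator has norm at most $1+C\min(1,\Delta^2)$.

Put $G=g\,e^{i\xi\cdot x}$, with $\xi$ from Proposition 6.4. Taking tensor products, we obtain
$$[g_Y]_{\sigma\xi_Y}\le e^{CD_\sigma(\xi_Y,\xi)}\|\mathcal N_{\rho'}G_Y\|_\gamma .$$
Consequently $\mathbb E\|\mathcal N_{\rho'}G_Y\|_\gamma^2\ge e^{-\ell^C}$.

This expectation is the quadratic form, at $G$, of the $d$-th tensor power of a positive operator on $L_2(\nu/Z)$. That operator fixes the constants. By Lemma 6.1, it is at most $1-\ell^{-C}$ on their complement. In terms of the orthogonal Hoeffding decomposition $G=\sum_JG_J$,
$$\sum_J(1-\ell^{-C})^{|J|}\|G_J\|^2\ge e^{-\ell^C},\qquad\sum_J\|G_J\|^2\le2,$$
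with norms taken in $L_2((\nu/Z)^{\otimes d})$. As in Section 5, some $J$ with $|J|\le\ell^C$ has $\|G_J\|\ge e^{-\ell^C}$.

Let $H$ be the conditional expectation of $G$ given $x_J$. It is supported in $I^J$, and its Lebesgue $L_1$-norm is at most $2\cdot3^{|J|}$. Moreover,
$$\int G\,\overline H\,d\mu=Z^d\|H\|^2\ge\|G_J\|^2/2.$$
The normalization of $\overline H$ is the required $u$. ∎

This completes the proofs of Theorems 3.3 and 2.2.

## 7 An application and a counterexample

Theorem 2.2 turns an elementary Fourier estimate into a lower bound for unrestricted networks. We illustrate this with a function of the type studied in [24] under heavy-tailed measures.

**Corollary 7.1.** *Let $f(x)=\cos(2\pi\sum_j|x_j|)$ on $[-1,1]^d$. If $d$ is large and $\|f-\mathcal R_n\|\le1/2$, then $n\ge\exp(d^c)$.*

**Proof.** The function $e^{2\pi i|t|}$ is not a multiple of an exponential on $[-1,1]$. By the Riemann–Lebesgue lemma, its normalized Fourier transform is therefore bounded by some $\beta<1$. Hence $|\int fe^{i\xi\cdot x}d\mu|\le\beta^d$ for all $\xi$. Also $\|f\|^2=1/2$.

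Theorem 2.2 with $\delta=1/10$ gives a function $h$ with $c\le\langle f,h\rangle\le\beta^d\exp(\ln^C(Cnd^2))$. The bound on $n$ follows. ∎

The next construction uses binary digits to create large weights, as is familiar from threshold circuits [13].

**Proof of Theorem 2.4.** Let $b\ge5$, $B=2^b$, $m=40b$ and $q=\lceil\log_2(mB^2)\rceil$. Encode $X,Y\in\{0,\dots,B-1\}^m$ and $0\le Z<2^q$ by $d=2mb+q$ bits. Let $A\subset\{0,1\}^d$ be the set on which $Z-X\cdot Y\in\{0,1\}$, and put $\Omega=A+(-1/8,1/8)^d$.

On the cube around a point of $A$, let $f=2(Z-X\cdot Y)-1$. The cubes are at least $3/4$ apart, so $f$ is 3-Lipschitz. On $\Omega$, each bit and each product of two bits is the characteristic function of a half-space. Hence $f\in\operatorname{span}_{d^2}H_d$.

It suffices to show that $|\langle f,\chi\rangle|\le e^{-c\sqrt d}$ for all $\chi\in H_d$. By averaging over the position within the small cubes, we may work on $A$. On $\{0,1\}^d$, every half-space has integer weights of size $2^{O(d\log d)}$ [20]. The discrete Fourier expansion of an interval then writes $\chi$ as a combination of unimodular products $\alpha(X)\beta(Y)\zeta(Z)$, with absolute coefficient sum $O(d\log d)$.

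Expand $\zeta$ in the characters $e^{2\pi i\theta Z}$ of $\mathbb Z/2^q\mathbb Z$, with $|\theta|\le1/2$. The absolute coefficient sum is at most $2^{q/2}\le B\sqrt{2m}$. Each character contributes a correlation of at most
$$|e^{2\pi i\theta}-1|\,\lambda(\theta)^m,$$
where $\lambda(\theta)$ is the norm of the matrix $(e^{2\pi i\theta xy}/B)_{0\le x,y<B}$. If $|\theta|\le32/B^2$, this is at most $C/B^2$.

Otherwise, among $B$ consecutive integers $j$, at most
$$(B|\theta|+2)\big(1+2/(B|\theta|)\big)\le3B/4$$
have $\theta j$ within $1/B$ of an integer. For the others, $|\mathbb E_ye^{2\pi i\theta jy}|^2\le1/4$. Thus
$$\lambda(\theta)^4\le\mathbb E\,e^{2\pi i\theta(x-x')(y-y')}\le13/16,$$
and $\lambda(\theta)^m\le B^{-2}$.

In total, $|\langle f,\chi\rangle|\le C\sqrt m\,d\log d/B$. Since $b\ge c\sqrt d$, the theorem follows. ∎

## 8 Discussion

We have not optimized the exponent $C$ in Theorem 2.2, and we do not know whether the quasi-polynomial can be replaced by a polynomial. As it stands, an exponential lower bound on variation gives only a bound $\exp(d^c)$ on the number of plane waves.

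Plane waves and half-spaces are preserved by affine maps. The theorem therefore holds for parallelepipeds and ellipsoids, with the gradient measured in the normalized coordinates. The case of a general convex body remains open. The reduction in Section 3 uses only convexity and bounds on the inner and outer radii, so what is missing is Theorem 3.3. By Theorem 2.4, a proof of it must use the geometry of the domain.

## Bibliography

[1] Agrawal, M., Saha, C. & Saxena, N. (2013). Quasi-polynomial hitting-set for set-depth-Δ formulas. In *Proc. STOC*.

[2] Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, **14**, 187–214.

[3] Barron, A. R. (1992). Neural net approximation. In *Proc. 7th Yale Workshop on Adaptive and Learning Systems*, 69–72.

[4] Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, **39**, 930–945.

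[5] Bhangale, A., Khot, S. & Minzer, D. (2024). On approximability of satisfiable k-CSPs: IV. In *Proc. STOC*.

[6] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*, **180**, 225–234.

[7] Bortolotto, C., Ganacim, F. & Oliveira, R. I. (2026). Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

[8] Boué, M. & Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.*, **26**, 1641–1659.

[9] Carlen, E. A. (1991). Some integral identities and inequalities for entire functions and their application to the coherent state transform. *J. Funct. Anal.*, **97**, 231–249.

[10] Daniely, A. (2017). Depth separation for neural networks. In *Proc. COLT*.

[11] *Depth separation and sharp approximation bounds under product distributions.* Preprint, arXiv:2612.41251.

[12] Eldan, R. & Shamir, O. (2016). The power of depth for feedforward neural networks. In *Proc. COLT*.

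[13] Goldmann, M., Håstad, J. & Razborov, A. (1992). Majority gates vs. general weighted threshold gates. *Comput. Complexity*, **2**, 277–300.

[14] Impagliazzo, R., Kabanets, V. & Wigderson, A. (2012). New direct-product testers and 2-query PCPs. *SIAM J. Comput.*, **41**, 1722–1768.

[15] Janson, S., Peetre, J. & Rochberg, R. (1987). Hankel forms and the Fock space. *Rev. Mat. Iberoamericana*, **3**, 61–138.

[16] Kainen, P. C., Kůrková, V. & Vogt, A. (2004). A Sobolev-type upper bound for rates of approximation by linear combinations of plane waves. Technical report 900, Institute of Computer Science, Prague. Journal version: *J. Approx. Theory*, **147** (2007), 1–10.

[17] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, **49**, 885–899.

[18] Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.*, **10**, 485–497.

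[19] Mossel, E., Oleszkiewicz, K. & Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.*, **23**, 1062–1097.

[20] Muroga, S., Toda, I. & Takasu, S. (1961). Theory of majority decision elements. *J. Franklin Inst.*, **271**, 376–418.

[21] Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.*, **30**, 155–189.

[22] Safran, I. (2026). Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

[23] Vardi, G. & Shamir, O. (2020). Neural networks with small weights and depth-separation barriers. arXiv:2006.00625.

[24] Venturi, L., Jelassi, S., Ozuch, T. & Bruna, J. (2021). Depth separation beyond radial functions. arXiv:2102.01621.
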